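# The Exact Price of Outcome Noise in Single Proxy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

One proxy of a hidden confounder identifies a causal effect when the outcome is deterministic and informative about the confounder. When the outcome has noise bounded by $M$, Xu and Gretton bound the bias of their bridge function by $M\Xi$, where $\Xi$ is a condition number. We prove that, for every $\Xi>1$, no method improves this bound even by a constant factor. This holds although the confounder is finite and the proxy is complete. The order $M\Xi$ remains unavoidable in the linear model $Y=\tau A+U+\varepsilon$, and no bound is possible if the noise is only sub-Gaussian. We also show that $\Xi$ can be removed when the confounder is finite and the treatment preserves ranks in a Lipschitz way. Neither condition suffices alone.

## 1 Introduction

Observational data mix the effect of an action with the circumstances that prompted it. A farmer who spreads more fertilizer on poor soil may record low yields on heavily treated fields, even though fertilizer helps. Soil quality is a hidden confounder. Often we have a noisy measurement of it, such as a satellite image, which is called a proxy.

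Two suitable proxies identify the causal effect (Miao et al., 2018), while one generally does not (Kuroki and Pearl, 2014). Xu and Gretton (2023) observed that a deterministic outcome can act as the second proxy. Since real outcomes are noisy, the value of this observation depends on its stability. Their Theorem 3.4 bounds the bias by $M\Xi$. Here $M$ bounds the noise, and $\Xi$ measures how hard it is to recover functions of the confounder from the outcome. They point out that this is only an upper bound, report that noise does little harm in their experiments, and leave further analysis open. The factor $\Xi$ can be arbitrarily large, and one might suspect that it comes from their method.

We show that it belongs to the problem: the smallest worst-case bias of any method is exactly $M\Xi$. If propensities lie in $[\eta,1-\eta]$, it is $(1-2\eta)M\Xi$ up to an additive $M$. A constant treatment effect does not change the order. We then give a class on which another method has bias $O(M)$ for every $\Xi$.

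Section 2 sets up the problem and Section 3 states the results. Section 4 explains the constructions, which are carried out in the appendices.

**Related Work.** *Single proxy methods* compensate for the missing proxy in several ways. Control outcome calibration (Tchetgen Tchetgen, 2014) and single proxy control (Park et al., 2024) assume that a potential outcome separates the proxy from the treatment. Vollmer et al. (2026) assume a known proxy mechanism. Ghassami et al. (2023) give bounds that need no completeness. The non-identification result of Kuroki and Pearl (2014) does not quantify the roles of $M$ and $\Xi$, and we know of no earlier lower bound that does.

*Sensitivity analysis* for two proxies includes the linear-model bias formulas of Cobzaru et al. (2022). Closest in spirit is Deaner (2019), who shows that ill-posedness amplifies small violations of instrument validity. There, the structural function can be perturbed while the conditional expectation operator stays fixed. Here the outcome is also the conditioning variable, so that operator and the observed law together determine the effect. A lower bound must therefore change the hidden variable itself.

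*Our constructions* use the geometric view of non-unique nonnegative factorizations (Donoho and Stodden, 2003). They also bracket an alternating sum in two ways, as in the Eilenberg–Mazur swindle.

## 2 Preliminaries

**Notation.** Suprema of random quantities are essential suprema. For $x\in\ell^1(I)$, the *mass* of $x$ is $\langle x\rangle=\sum_i x_i$.

### 2.1 Problem Setting

A *model* is a joint law of a confounder $U$, a treatment $A\in\{0,1\}$, a square-integrable outcome $Y$ and a proxy $W$. Put
$$\gamma(a,u)=E[Y\mid A=a,U=u],\qquad \varepsilon=Y-\gamma(A,U),\qquad f(a)=E[\gamma(a,U)].$$
The following assumptions are imposed for both values of $a$.

**Assumption 2.1.** $W\perp (A,Y)\mid U$.

**Assumption 2.2 (complete proxy).** If $\ell(U)$ is square integrable and $E[\ell(U)\mid A=a,W]=0$, then $\ell(U)=0$ almost surely.

**Assumption 2.3 (bounded noise).** $|\varepsilon|\le M$.

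**Assumption 2.4 (informative outcome).** For every integrable $\ell$,
$$\sup_u|\ell(u)|\le\Xi\,\sup_y\big|E[\ell(U)\mid A=a,Y=y]\big|.$$

**Assumption 2.5 (bridge function).** Some square-integrable $h$ satisfies $E[h(a,W)\mid A=a,Y=y]=y$.

Theorem 3.4 of Xu and Gretton uses all of these except Assumption 2.2, which they impose elsewhere. They state Assumption 2.4 for bounded $\ell$. We allow integrable $\ell$ because the function in the upper-bound proof is not known in advance to be bounded. This only strengthens the lower bounds.

Let $\mathcal M(M,\Xi,\eta)$ be the class of models satisfying all five assumptions and $\eta\le P(A=1\mid U)\le1-\eta$.

### 2.2 Minimax Bias

For a class $\mathcal M$, define
$$R(\mathcal M)=\inf_T\ \sup_{P\in\mathcal M}\big|T(P_{A,Y,W})-f_P(0)\big|,$$
where $T$ is any function of the observed law. Call two models *twins* if they have the same law of $(A,Y,W)$. Then $R(\mathcal M)$ is half the supremum of $|f_1(0)-f_2(0)|$ over twins in $\mathcal M$, and the midpoint of the compatible values attains it. It is also a lower bound on the worst-case mean absolute error of every estimator at every sample size.

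## 3 Identification

**Theorem 3.1.** *For $M>0$, $\Xi>1$ and $0\le\eta<1/2$,*
$$(1-2\eta)M\Xi\cdot\frac{\Xi-1}{\Xi-1+\min\{4\eta,1\}}\ \le\ R(\mathcal M(M,\Xi,\eta))\ \le\ (1-2\eta)M\Xi .$$
*In particular,*
$$R(\mathcal M(M,\Xi,0))=M\Xi .$$
*The lower bound already holds for models in which $U$ and $Y$ take finitely many values.*

The upper bound adds one step to the argument of Xu and Gretton. Let $\ell(u)=E[h(0,W)\mid U=u]-\gamma(0,u)$. Then $E[\ell(U)\mid A=0,Y]=E[\varepsilon\mid A=0,Y]$, so $|\ell|\le M\Xi$ and $E[\ell(U)\mid A=0]=0$. Hence
$$|E[h(0,W)]-f(0)|=\big|E[(1-2P(A=0\mid U))\,\ell(U)]\big|\le(1-2\eta)M\Xi.$$
The lower bound is proved in Appendix B.

The value $M\Xi$ is also optimal for continuous treatments. To see this, replace $A$ in our examples by $A+\xi$, with $\xi$ independent and uniform on $[0,1/2]$.

For finite $U$, the minimax bias jumps at $\Xi=1$. When $\Xi=1$, indicator functions in Assumption 2.4 give $\sup_yP(u\mid a,y)=1$ for each $u$. The linearly independent laws $P(W\mid u)$ are then the vertices of the closed convex hull of the laws $P(W\mid a,y)$, so the model is identified.

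**Lower bound with independent noise.** The noise law in Theorem 3.1 may depend on $(A,U)$. A short example shows that independence does not improve the order of the bound under the hypotheses of Xu and Gretton's Theorem 3.4.

**Proposition 3.2.** *For every odd $m\ge1$, there are finite twins satisfying Assumptions 2.1 and 2.3–2.5 with $\Xi=36m$ and $|f_1(0)-f_2(0)|\ge Mm/36$. In both, $\varepsilon$ is uniform on $\{\pm M\}$ and independent of $(U,A,W)$.*

*Proof.* Take $M=1$, $N=4m+2$ and $H=m-\frac12$. Put $w_0=w_N=0$ and
$$w_j=1+(-1)^j\min\{j-1,\,N-1-j,\,H\}\qquad(0<j<N).$$
For $1\le j\le N$, let $\mu_j=w_{j-1}+w_j\in[1,3]$. In the first model $U=(j,b)$, where $P(j)\propto\mu_j$ and $b$ is an independent fair bit. Set
$$P(A=1\mid U)=\tfrac{1+2b}{4},\qquad \gamma=2j+(2m-3)b,\qquad W=\gamma+\frac{w_{j-1}-w_j}{\mu_j}.$$

The parity of $Y$ reveals $b$. Its value then leaves two candidates $j,j+1$, with weights $\mu_j,\mu_{j+1}$, where $\mu_0=\mu_{N+1}=0$. The weighted sum of $W-Y$ over these candidates is $-2w_j+2w_j=0$, so $h(a,w)=w$ is a bridge function.

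If $|E[\ell(U)\mid a,y]|\le1$ for all $y$, then $|\mu_j\ell(j,b)+\mu_{j+1}\ell(j+1,b)|\le6$. Taking alternating sums gives $|\ell|\le6N\le36m$.

For the $m$ odd values of $j$ in $[m+2,3m]$, the states $(j,0)$ and $(j+1,1)$ both have weight $\mu=2$ and proxy value $2j+H$. Their values of $\gamma$ differ by $2H$. Form the second model by exchanging the labels in each such pair on the event $A=1$. This preserves the observed law and all the stated assumptions, and
$$f_1(0)-f_2(0)=\frac{mH}{\sum_j\mu_j}\ge \frac m{36}.\qquad\blacksquare$$

**Lower bound in the linear setting.** A constant effect ties the two treatment arms together, so one could hope that it removes $\Xi$. It does not, even with a complete proxy and strong overlap.

**Theorem 3.3.** *For every $M>0$ and odd $n\ge1$, there are twins in $\mathcal M(M,80n,1/4)$ with real-valued confounders such that*
$$Y=\tau_kA+U+\varepsilon,\qquad E[\varepsilon\mid A,U]=0,\qquad \tau_1=0,\quad\tau_2=nM.$$

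The proof is in Appendix C. Together with the upper bound, applied to each arm, it shows that the minimax bias for $\tau$ is $\Theta(M\Xi)$ for $\Xi\ge80$.

**Sensitivity to the boundedness assumption.** The experiments of Xu and Gretton use Gaussian noise, which suggests replacing $M$ by a standard deviation or a tail parameter. No such bound holds.

**Corollary 3.4.** *Fix $\Xi>1$, $0\le\eta<1/2$ and $\sigma>0$. If Assumption 2.3 is replaced by $E[\exp(\varepsilon^2/\sigma^2)\mid A,U]\le2$, the minimax bias is infinite.*

**Removing the condition number.** The following is an approximate, Lipschitz form of rank preservation. The linear model satisfies it with $L=1$.

**Assumption 3.5.** There is a function $c$ with $|Y-c(A,U)|\le M$ such that, for both $a$, the inequality $c(a,u)\ge c(a,u')$ implies
$$0\le c(1-a,u)-c(1-a,u')\le L\,\{c(a,u)-c(a,u')\}.$$

**Theorem 3.6.** *Consider all models with finite $U$, of any cardinality, that satisfy Assumptions 2.1, 2.2 and 3.5, and Assumption 2.4 for some finite $\Xi$. Their minimax bias is at most $2(1+L)M$.*

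The bridge function does not achieve this bound. Let $U=W$ be uniform on $\{\pm1\}$, let $P(A=1\mid U)=(2+U)/4$, and let $Y\in\{\pm1\}$ have conditional mean $tU$. The bridge function has slope $\beta=(4-t^2)/(3t)$ in $w$, and Assumption 2.4 holds with $\Xi=1+2\beta$. Its absolute bias is $(\beta-t)/2\sim\Xi/4$ as $t\to0$, although $M\le2$.

Theorem 3.1 shows that Assumption 3.5 cannot be dropped from Theorem 3.6. Finiteness cannot be dropped either, even for bounded outcomes.

**Corollary 3.7.** *There is $c_0>0$ such that, for all large odd $n$, the class $\mathcal M(2/n,80n,1/4)$ contains twins with $|Y|\le1$ whose effects $f(1)-f(0)$ differ by at least $c_0$. Both satisfy Assumption 3.5 with $M=2/n$ and $L=e^2$.*

Corollary 3.4, Corollary 3.7 and Theorem 3.6 are proved in Appendices B, C and D, respectively.

## 4 Methods

### 4.1 From Two Factorizations to Twin Models

We reduce the construction of twins to linear algebra in $X=\ell^1(I)$, with $I$ countable. Fix a discrete law $p(a,y)$ with finite second moment, and let $\mathcal Y_a=\{y:p(a,y)>0\}$. Fix a bounded family of *observation vectors* $x_{a,y}\in X$ of mass one. We require bounded linear maps $Q_a:X\to\ell^1(\mathcal Y_a)$ such that
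$$x=\sum_y(Q_ax)(y)\,x_{a,y}\quad(x\in X),\qquad \sum_{y'}y'\,(Q_ax_{a,y})(y')=y. \tag{1}$$

A *state system* is a countable bounded family $(s_u)$ of vectors of mass one with two properties:

- If $\sum_um_us_u=0$ with $m\in\ell^1$, then $m=0$.
- Each observation vector is a convex combination $x_{a,y}=\sum_uK(u\mid a,y)s_u$.

It defines the law $P(u,a,y)=p(a,y)K(u\mid a,y)$. The vectors themselves may have negative entries.

By (1) and the first property, $\sum_y(Q_as_u)(y)K(u'\mid a,y)=\mathbf 1\{u'=u\}$. Therefore
$$\ell(u)=\sum_y(Q_as_u)(y)\,E[\ell(U)\mid A=a,Y=y] \tag{2}$$
for bounded $\ell$, and for all integrable $\ell$ if $Q_as_u$ has finite support.

**Lemma 4.1.** *Suppose two state systems define laws with bounded noise and with propensities bounded away from $0$ and $1$. Suppose that, in both systems, every $Q_as_u$ has norm at most $\Xi$ and support of diameter at most $D<\infty$. Then proxies can be added so that the two laws become twins satisfying Assumptions 2.1, 2.2 and 2.5.*

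The proof is in Appendix A.

### 4.2 Chain Construction

For Theorem 3.1, we place observation vectors along a line and pair neighbors in two different ways. Each pair spans two states whose outcome laws differ by only about $1/\Xi$. The treated population is a signed combination of untreated observation vectors, with alternating coefficients of size about $\Xi/2$. Switching the pairing moves positive coefficients up by $2M$ and negative ones down by $2M$. This changes the counterfactual mean by about $2M\Xi$.

### 4.3 Forest Construction

For Theorem 3.3, the two systems must align the treatment arms differently. An alternating chain of length $n$ reconciles the two alignments for one state, at a cost of $O(n)$ in the condition number. The chain introduces new states, which need chains of their own. We continue indefinitely and arrange that the costs do not accumulate. By Theorem 3.6, no finite construction can work for large $n$.

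## 5 Conclusion

Under bounded outcome noise, the bound $M\Xi$ is exactly optimal. Overlap improves only its constant, and so does a constant treatment effect. A finite confounder together with Lipschitz rank preservation removes $\Xi$.

These are worst-case statements, and our examples have weak proxies and discrete outcomes. We have not determined the exact value for $\eta>0$ or the best constant in the linear model. Our lower bounds also do not cover independent noise combined with a complete proxy.

## Appendix A: Construction of the Proxy

*Proof of Lemma 4.1.* Choose $\kappa>0$ with $\Xi(e^{\kappa D}-1)\le\frac12$, and let $\phi(v)=\frac\kappa2e^{-\kappa|v|}$. For $x\in X$, define a function on $\{0,1\}\times\mathbb R$ by
$$\psi_x(j,v)=\tfrac12\sum_y(Q_jx)(y)\,\phi(v-y).$$
Taking masses in (1) gives $\sum_y(Q_js_u)(y)=1$, so $\psi_{s_u}$ integrates to one. For any $y_0$ in the support of $Q_js_u$,
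$$2\psi_{s_u}(j,v)\ge\phi(v-y_0)\{1-\Xi(e^{\kappa D}-1)\}>0.$$

Given $U=u$, draw $W=(J,V)$ from $\psi_{s_u}$, independently of $(A,Y)$. Assumption 2.1 holds. By linearity, $W$ given $(a,y)$ has density $\psi_{x_{a,y}}$ in both models, so they are twins.

Suppose $E[\ell(U)\mid A=a,W]=0$, and put $x=\sum_u\ell(u)P(u\mid a)s_u$. Then $\psi_x=0$ almost everywhere. The Fourier transform of $\phi$ has no zeros, so $Q_0x=0$, and $x=0$ by (1). Independence of the states gives $\ell=0$. This proves Assumption 2.2.

Finally, let $h(a,(j,v))=2v\,\mathbf 1\{j=a\}$, and let $M$ bound the noise. By (2), the support of $Q_as_u$ contains some $y$ with $K(u\mid a,y)>0$. It therefore lies within $D+M$ of $\gamma(a,u)$. Overlap makes $\gamma(a,U)$ square integrable, so $h(a,W)$ is square integrable too. Its conditional mean given $(a,y)$ is $\sum_{y'}y'(Q_ax_{a,y})(y')=y$. ∎

## Appendix B: Details of the Chain Construction

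We prove the lower bound in Theorem 3.1. It suffices to treat $\eta>0$, since the classes grow as $\eta$ decreases. Put
$$\Gamma=\frac{1-\eta}{\eta},\qquad \rho=\frac{\Xi-1}{\Xi+1}.$$
Fix $G\in(1,\Gamma)$, a small $\delta>0$ and a large integer $N$. Implied constants depend only on $\Xi$ and $\Gamma$.

**States.** Let $X$ have coordinate vectors $r_1,\dots,r_N$ and $e_0^\pm,\dots,e_N^\pm$. These are the observation vectors of arm $0$. The outcome of $r_j$ is $2j$, and that of $e_j^\pm$ is $2j+1\pm\delta$.

For $1\le j\le N$, *block $j$* consists of $r_j$ and the pair
$$(e^+,e^-)=\begin{cases}(e_j^+,\,e_{j-1}^-)&\text{in system 1},\\ (e_{j-1}^+,\,e_j^-)&\text{in system 2}.\end{cases}$$
Its three states are
$$s_j^\pm=\frac{e^++e^-}{2}\pm\Xi\,\frac{e^+-e^-}{2},\qquad s_j^0=\frac{r_j-\rho(e^++e^-)/2}{1-\rho}.$$
Each has mass one and norm exactly $\Xi$. In each system, the two coordinate vectors outside all blocks are also states. The inverse relations are convex combinations:
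$$e^\pm=\frac{1\pm\Xi^{-1}}2s_j^++\frac{1\mp\Xi^{-1}}2s_j^-,\qquad r_j=(1-\rho)s_j^0+\frac\rho2(s_j^++s_j^-). \tag{3}$$
Thus each system is a basis of $X$.

**Weights.** Give the outcomes of arm $0$ weights equal to the coefficients of
$$\mu=\frac2\rho\sum_{j=1}^Nr_j+\delta\sum_{j=0}^N(e_j^++e_j^-).$$
In either system, all coordinates $\mu_u$ are positive, and those at $s_j^\pm$ equal $1+\delta$.

Let $\lambda=G-1/G$ and $\chi_j=\min\{1,\,j/\sqrt N,\,(N-j)/\sqrt N\}$. Define
$$\nu=\frac\mu G+\lambda\sum_{j=0}^N\chi_j\Big(\frac{e_j^++e_j^-}2+\Xi\,\frac{e_j^+-e_j^-}2\Big).$$
In either system, the second term has component $\lambda\chi_js_j^++O(N^{-1/2})$ in the span of $s_j^+$ and $s_j^-$. It has no other components, because $\chi_0=\chi_N=0$. For large $N$, every state in both systems therefore satisfies
$$1/\Gamma<\nu_u/\mu_u<\Gamma. \tag{4}$$

**The treated arm.** For each coordinate vector $b$, arm $1$ has an outcome $y'_b$ with observation vector $b$ and weight $\mu(b)/\Gamma$. It has one further outcome $y_*$, of weight $\langle\nu-\mu/\Gamma\rangle$, with
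$$x_*=\frac{\nu-\mu/\Gamma}{\langle\nu-\mu/\Gamma\rangle},\qquad y_*=\sum_bx_*(b)\,y'_b .$$
By (4), $x_*$ is a strictly positive convex combination of all the states of either system. In particular, it is not a coordinate vector. A small generic choice of the $y'_b$ therefore makes all outcomes in this arm distinct and places them in $[-\delta,\delta]$.

Let $Q_0$ and $Q_1$ read off coordinates, with $Q_1$ giving zero to $y_*$. Then (1) holds and $\|Q_as_u\|_1\le\Xi$, so (2) gives Assumption 2.4.

Divide all weights by $Z=\langle\mu+\nu\rangle$. Then $P(u,A=0)=\mu_u/Z$ and $P(u,A=1)=\nu_u/Z$, so (4) gives the required overlap. Lemma 4.1 supplies the proxies.

**Noise.** In arm $1$, $|\varepsilon|\le2\delta$. In arm $0$, only the states $s_j^\pm$ have random outcomes. Their outcome equals $2j$ with probability $1/(1+\delta)$ and is otherwise within $1+\delta$ of $2j$. So their mean is within $\delta$ of $2j$, and
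$$|\varepsilon|\le1+2\delta,\qquad P(|\varepsilon|>2\delta\mid A,U)\le\delta. \tag{5}$$

**The gap.** Let $F_k$ be the linear functional with $F_k(s_u)=\gamma_k(0,u)$ on system $k$. Then $f_k(0)=F_k(\mu+\nu)/Z$. By (3), $F_k(b)=2j+O(\delta)$ for each coordinate vector $b$ in block $j$. Consequently $(F_2-F_1)(r_j)=O(\delta)$, and
$$(F_2-F_1)(e_j^\pm)=\pm2+O(\delta)\qquad(0<j<N).$$
The four remaining vectors contribute $O(1)$. Since $\sum_j\chi_j/N\to1$ as $N\to\infty$,
$$\frac ZN\{f_2(0)-f_1(0)\}=2\lambda\Xi+O(\delta)+o(1),\qquad \frac ZN=\frac{2(1+1/G)}\rho+\lambda+O(\delta)+o(1).$$
Let $N\to\infty$, then $\delta\to0$, then $G\to\Gamma$. The gap tends to
$$2\Xi\,\frac{\Gamma-1}{\Gamma-1+2/\rho}=2(1-2\eta)\,\Xi\,\frac{\Xi-1}{\Xi-1+4\eta}.$$
Multiplying outcomes by $M/(1+2\delta)$ proves the bound with $4\eta$ in the denominator.

**A variant without rare noise.** Delete all $r_j$ and $s_j^0$, take $\mu=\sum_j(e_j^++e_j^-)$, and keep the other definitions. Now $\mu_u=1$ for every state, and the assumptions are verified as before.

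A block state takes its two outcomes with probabilities $(1\pm\Xi^{-1})/2$. Hence $|\varepsilon|\le1+\Xi^{-1}+O(\delta)$. For a coordinate vector $b$ in block $j$ with outcome $y_b$, (3) gives
$$F_k(b)=2j+(y_b-2j)\,\Xi^{-2}+O(\delta).$$
The gap now tends to $2\Xi(1-\Xi^{-2})(\Gamma-1)/(\Gamma+1)$. After rescaling the noise bound to $M$, this is $2(1-2\eta)M(\Xi-1)$. That is the bound with $1$ in place of $4\eta$, and Theorem 3.1 follows. ∎

*Proof of Corollary 3.4.* Multiply the outcomes of the first construction by an arbitrary $M$. For small $\delta$ and large $N$, the gap is at least a fixed positive multiple of $M$. By (5),
$$E[e^{\varepsilon^2/\sigma^2}\mid A,U]\le e^{4\delta^2M^2/\sigma^2}+\delta e^{4M^2/\sigma^2},$$
which is at most $2$ for small $\delta$. ∎

## Appendix C: Details of the Forest Construction

We prove Theorem 3.3 with $M=1$, so that $\tau_1=0$ and $\tau_2=n$. Every state will have an integer *position*. A state of system $k$ at position $v$ has *location* $v+\tau_ka$ in arm $a$. We first build two preliminary systems whose outcomes stay near these locations. We then correct their means and propensities.

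### C.1 Nodes and States

The set $I$ consists of the nodes of a forest. Each node $i$ has a system $k(i)\in\{1,2\}$, a *home arm* $b(i)$ and two states. The coordinate vector $e_i$ is a state of system $k(i)$. A second vector $o_i$ is a state of the other system.

These two states always have the same location in the home arm. In the other arm, the location of $o_i$ minus that of $e_i$ is then $\theta_in$ for some sign $\theta_i$.

*Roots* are triples $(a,t,\sigma)\in\{0,1\}\times\mathbb Z\times\{\pm1\}$. Such a root has $k(i)=1$, home arm $a$, location $t$ in that arm, and $o_i=e_i$. Each system thus has four root states at each position.

Every node $q$ has *children* $i=(q,a,j)$ for $a\in\{0,1\}$ and $0\le j\le n$. The child has $k(i)\ne k(q)$ and home arm $a$. Put $\beta_j=2$ for even $j$ and $\beta_j=1$ for odd $j$, and define $o_i$ by
$$(3-\beta_j)\,o_i=\beta_je_i-(-1)^je_q. \tag{6}$$
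The position of $o_i$ is that of $e_q$ plus $\theta_qj$. The home-arm rule then determines the position of $e_i$.

All states have mass one and norm at most $3$. In system $k$, a coordinate $i$ with $k(i)\ne k$ occurs only in $o_i$. A vanishing $\ell^1$ combination therefore has zero coefficients on all the $o_i$, and then on all the $e_i$.

### C.2 Observation Vectors

For a node $i$ and an arm $a$, let $d=(i,a,n)$ and define
$$c_{i,a}=\beta e_i+\beta_{j-1}e_{i'}+\mathbf 1\{a\ne b(i)\}\,\beta e_d. \tag{7}$$
If $i=(q,b,j)$, then $\beta=\beta_j$ and $i'=(q,a,j-1)$, and the middle term is omitted when $j=0$. If $i$ is a root, then $\beta=1$ and the middle term is omitted.

This vector is a nonnegative combination of states in each system.

- In system $k(i)$, both $e_i$ and $e_{i'}$ are states. If $a\ne b(i)$, use $e_i+e_d=2o_d$, which follows from (6) because $n$ is odd.
- In the other system, $e_d$ is a state. By (6), the first two terms of (7) equal $(3-\beta_j)o_i+(3-\beta_{j-1})o_{i'}$ if $j\ge1$. They equal $o_i+e_q$ if $j=0$, and $o_i$ if $i$ is a root.

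Let $t$ be the location of $o_i$ in arm $a$. The states $e_{i'}$ and $o_{i'}$ have location $t-\theta_q$ in that arm. Every other state used in the two representations has location $t$. For $o_d$ and $e_d$, this follows from the definition of $\theta_i$.

The observation vectors are $c_{i,a}/\langle c_{i,a}\rangle$. A root $(a,t,\sigma)$ in its home arm gives a *main* observation, with outcome $t+\sigma/4$. Every other observation receives an outcome in $(t'+\frac13,t'+\frac23)$, where $t'$ is the smallest location in its representations. Choose these outcomes to be distinct. In both systems, each outcome is then within $2/3$ of the location of any state that can produce it.

### C.3 The Condition Number

Fix an arm $a$. Order the nodes with home arm $a$ by $j$, roots first, and place all other nodes after them. Then (7) is triangular with finitely many levels. So the observation vectors of arm $a$ form a basis of the finitely supported vectors. Let $Q_a$ give coordinates in this basis.

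A root with home arm $a$ has $\|Q_ae_i\|_1=1$. For $i=(q,a,j)$, telescoping gives
$$\beta_je_i=\sum_{l=0}^j(-1)^{j-l}c_{(q,a,l),a},\qquad\text{so}\qquad\|Q_a(\beta_je_i)\|_1\le3j+2 .$$
If $b(i)\ne a$, solve (7) for $e_i$ and apply this bound to $i'$ and $d$. The result is $\|Q_ae_i\|_1\le6n+5$, and at most $3n+4$ for a root. By (6),
$$\|Q_as\|_1\le3n+4\ \text{ for root states},\qquad\|Q_as\|_1\le18n+15\ \text{ for all states}. \tag{8}$$

Thus $Q_a$ extends boundedly to $X$, and (1) holds. The expansion of $e_i$ involves only $i$, its siblings and its children. Hence each $Q_as$ has finite support, lying within $O(n)$ of the position of $s$, uniformly in $s$.

### C.4 Exact Linearity and Overlap

Let $\delta>0$ be a small absolute constant. Give the main observation of the root $(a,t,\sigma)$ weight $2^{-|t|/n}$. Enumerate the other observations by $l=1,2,\dots$. Give the $l$-th one weight $\delta2^{-l}$ times the smallest main weight among roots that share a position with one of its states, in either system. After normalization, this is a law $p$ with finite second moment.

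Fix a system $k$, and call its hidden state $B$. We obtain $U$ from $B$ by a Markov kernel $\Pi$ that preserves positions and fixes every non-root state.

Fix a position $v$. Its four roots are indexed by $(a,\sigma)$ and have main weights $p_{a,\sigma}=p_a$, where $\frac12\le p_1/p_0\le2$. For a state $s$ at this position, put $\kappa_s(a,y)=P(B=s,A=a,Y=y)$. Define $\Lambda_s\in\mathbb R^4$ by
$$\Lambda_s(a,\sigma)=\sum_y\Big\{\tfrac12+2\sigma(y-v-\tau_ka)\Big\}\kappa_s(a,y).$$
This vector encodes the mass and the first moment in each arm.

The non-main observations contribute total mass at most $\delta\min_ap_a$ at this position. Hence the matrix $H$ whose columns are the four root vectors $\Lambda_r$ equals $(I+O(\delta))\operatorname{diag}(p_r)$.

Assign to each state $u$ a target propensity $\pi_u$ and a target offset $m_u$, with all offsets at this position distinct:

- For the root $(a,\sigma)$, take $\pi_u(a)=3/4$ and $|m_u-\sigma/8|\le\delta$.
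- For a non-root, take $\pi_u(0)=\pi_u(1)=1/2$ and $|m_u|\le\delta$.

Put $\omega_u(a,\sigma)=\pi_u(a)(\frac12+2\sigma m_u)$. The four root vectors $\omega_u$ form the matrix $S\otimes S+O(\delta)$, where $S=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$.

For non-roots, set $w_u=100\|\kappa_u\|_1$, which is positive by (2). Determine the four root values $w_u$ from
$$\sum_uw_u\omega_u=\sum_s\Lambda_s. \tag{9}$$
They equal $(3p_a-p_{1-a})/2+O(\delta p_a)$ and so are positive. Define the four root rows of $\Pi$, column by column, by
$$\Pi(\cdot,u)=H^{-1}\big(w_u\omega_u-\mathbf 1\{u\text{ is not a root}\}\Lambda_u\big). \tag{10}$$

For a non-root $u$, every entry of the bracket lies between $22\|\kappa_u\|_1$ and $28\|\kappa_u\|_1$. For a root, every entry lies between $w_u/17$ and $w_u$. So (10) is positive for small $\delta$. By (9), each row sums to one.

The root-to-root block of $\Pi$ is $\operatorname{diag}(p_r)^{-1}(S\otimes S+O(\delta))\operatorname{diag}(w_r)$. Its inverse has absolute row sums
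$$2\,\frac{3p_a+p_{1-a}}{3p_a-p_{1-a}}+O(\delta)\le10+O(\delta).$$
Each root row of $\Pi$ puts mass $O(\delta)$ on non-roots. Thus $\Pi$ is boundedly invertible, uniformly in $v$.

Define new states by $\tilde s_u=\sum_s\Pi^{-1}(u,s)\,s$. They form a state system with kernel $K\Pi$. By (8),
$$\|Q_a\tilde s_u\|_1\le(10+O(\delta))(3n+4)+O(\delta)(18n+15)\le80n,$$
and the supports still have diameter $O(n)$.

By (10), the moment vector of the new state $u$ is exactly $w_u\omega_u$. In other words,
$$P(A=a\mid u)=\pi_u(a)\in[\tfrac14,\tfrac34],\qquad E[Y\mid A=a,u]=\tau_ka+v+m_u.$$
Label this state by the real number $v+m_u$. These labels are distinct, and
$$Y=\tau_kA+U+\varepsilon,\qquad |\varepsilon|\le\tfrac23+\tfrac18+\delta<1.$$

Equation (2) gives Assumption 2.4 for bounded $\ell$. Now let $\ell$ be integrable, with $E[\ell(U)\mid a,y]$ bounded in $y$. Applying (2) to the preliminary system, where the sums are finite, shows that $\Pi\ell$ is bounded. We have $\ell=\Pi\ell$ off the roots, and the root blocks have uniformly bounded inverses. So $\ell$ is bounded, and Assumption 2.4 holds in full. Lemma 4.1 completes the proof. ∎

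*Proof of Corollary 3.7.* Relabel each outcome $y$ as $\tanh(y/n)$ before applying Lemma 4.1. Condition (1) persists because $Q_ax_{a,y}$ is the point mass at $y$. Overlap and Assumption 2.4 are unchanged.

The new outcome is within $1/n$ of $c_k(a,u)=\tanh((u+\tau_ka)/n)$, so the noise is at most $2/n$. The derivative of $\tanh$ changes by a factor of at most $e^2$ under a unit shift, which gives Assumption 3.5.

The first effect is at most $2/n$. The second is at least
$$E[\tanh(1+U/n)-\tanh(U/n)]-2/n.$$
The weights $2^{-|t|/n}$ keep $P(|U|\le4n)$ above an absolute constant, so this expectation is bounded away from zero. ∎

## Appendix D: Stability for Finite Confounders

*Proof of Theorem 3.6.* Take twins in the class and fix an arm $a$. Let $\mathcal V_a$ be the span of the measures $P(Y\in\cdot\,,W\in E\mid A=a)$ over measurable sets $E$. This space is the same in both models.

By Assumptions 2.1 and 2.2, $\mathcal V_a$ is the span of the laws $P_k(Y\in\cdot\mid a,u)$. By Assumption 2.4, these laws are linearly independent. Both models therefore have the same number of states.

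Number the states of model $k$ so that $c_k(a,j)$ is nondecreasing in $j$. Assumption 3.5 allows one numbering for both arms.

The first $j$ laws of model 1 are supported on $(-\infty,c_1(a,j)+M]$. So the restrictions of $\mathcal V_a$ to this half-line form a space of dimension at least $j$. If $c_2(a,j)>c_1(a,j)+2M$, at most $j-1$ laws of model 2 would have a nonzero restriction, which is a contradiction. By symmetry,
$$|c_1(a,j)-c_2(a,j)|\le2M\qquad\text{for all }a,j. \tag{11}$$

Suppose that the observation $(A,Y)=(1,y)$ comes from state $i$ in model 1 and from state $j$ in model 2. Both $c_1(1,i)$ and $c_2(1,j)$ are within $M$ of $y$. By (11), $|c_2(1,i)-c_2(1,j)|\le4M$. Assumption 3.5 and (11) then give
$$|c_1(0,i)-c_2(0,j)|\le2M+4LM.$$
Since $|\gamma_k-c_k|\le M$, we obtain $|\gamma_1(0,i)-\gamma_2(0,j)|\le4(1+L)M$.

Finally,
$$f_k(0)=E[\mathbf 1\{A=0\}Y]+E_k[\mathbf 1\{A=1\}\gamma_k(0,U)].$$
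Coupling the two models through $(A,Y)$ gives $|f_1(0)-f_2(0)|\le4(1+L)M$. The minimax bias is at most half of this. ∎
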